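# A SHORT PROOF OF THE OPTIMALITY OF BOUNDED SCORE FUNCTIONS FOR GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Stefanski, Carroll & Ruppert (1985) showed that their bounded influence score, when its defining equations have a solution, minimizes a trace of the asymptotic covariance matrix subject to a bound on influence. Both trace and influence are standardized by the covariance matrix of their estimator, and the minimizer is almost surely unique up to a constant matrix factor. We prove this theorem by taking the expectation of one elementary inequality, without the auxiliary least squares problem on which the usual proof rests. Uniqueness and a lower bound on the loss of efficiency come from the same line. Given the usual formula for the influence curve, the argument needs only a first moment of the likelihood score.

*Some key words:* Bounded influence; Generalized linear models; Hampel's problem; Logistic regression; M-estimator.

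## 1. INTRODUCTION

In a generalized linear model the likelihood score $\ell$ is typically unbounded, so that one observation can dominate a fit. A remedy is to centre $\ell$ and shrink its large values, using a score of the form
$$\psi_{BI}=(\ell-C)/t,$$
where the scalar $t\ge1$ depends on the observation. Theorem 1 of Stefanski, Carroll & Ruppert (1985), which extends work of Krasker & Welsch (1982), identifies the sense in which such a score is best. The purpose of this paper is to simplify its proof.

The standard argument comes from Hampel (1968, Lemma 5; 1978) and Krasker (1980). It is the one used by Stefanski et al.; see also Hampel et al. (1986, Ch. 4) and Künsch, Stefanski & Carroll (1989). One shows that the criterion differs by a constant from the mean squared distance between the influence curve and an affine transform of $\ell$. One then minimizes this distance at each sample point, which requires finding the nearest point of a ball and knowing that it is unique. Rieder (1994, Ch. 5) treats such problems by Lagrange multiplier theorems, which also show that a solution must have the clipped form; Kohl, Ruckdeschel & Rieder (2010) give a summary. Gillberg & Gustafsson (2026, Theorem 2) report a direct proof for the scalar Gumbel location model, which we have not examined.

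The proof given here involves no second minimization problem. Wherever $t>1$ the score $\psi_{BI}$ is already as long as the constraint permits. A competitor's excess in squared length is therefore nonpositive there, and multiplying this excess by $t$ can never increase it. Since $t\psi_{BI}=\ell-C$, the product is a square plus a term with mean zero.

The two ingredients are classical. The sign comparison is of the kind used by Neyman & Pearson (1933), and the vanishing of a weighted cross product is the mechanism behind Aitken's (1935) theorem on weighted least squares. What is offered here is their combination into a proof that we have not seen elsewhere. The optimality theorems themselves belong to Stefanski et al.

Section 2 states the theorem and its corollary, Section 3 treats the bounded leverage score for logistic regression, and the appendix contains the proofs.

## 2. THE GENERAL THEORY

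### 2.1 The model and its score functions

Let the response $Y$ and the $p$-vector $X$ have joint density $g(y,x;\theta)=f(y;x^T\theta)s(x)$, and put $\ell=(\partial/\partial\theta)\log g$. We fix $\theta$, suppress it where possible, and write $E$ for expectation under $g$. We assume $E\|\ell\|<\infty$, which is weaker than the finite Fisher information assumed by Stefanski et al.

An M-estimator solves $\sum_i\psi(Y_i,X_i,\hat\theta)=0$, where $\psi$ takes values in $R^p$ and is unbiased at each parameter value:
$$E(\psi)=0. \tag{2.1}$$
Its influence curve and asymptotic covariance matrix are
$$IC_\psi=D_\psi^{-1}\psi,\qquad V_\psi=E(IC_\psi IC_\psi^T),\qquad\text{where } D_\psi=E(\psi\ell^T). \tag{2.2}$$
By a *score* we mean an unbiased $\psi$ for which these quantities exist; in particular $D_\psi$ is nonsingular.

Stefanski et al. introduce $D_\psi$ as $-(\partial/\partial\beta)E\{\psi(Y,X,\beta)\}$ at $\beta=\theta$, and assume throughout that (2.1) may be differentiated under the integral sign. The product rule applied to $\int\psi g=0$ then gives the form in (2.2). Only (2.1) and (2.2) are used below.

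Two scores are *equivalent* if one is almost surely a nonsingular constant matrix times the other. By (2.2), equivalent scores have the same influence curve almost surely, and hence the same covariance matrix.

### 2.2 The bounded influence score and its optimality

Fix $b>0$. Given a vector $C$ and a positive definite matrix $B$, define
$$|v|^2=v^TB^{-1}v,\qquad t=\max(1,\ |\ell-C|/b),\qquad \psi_{BI}=(\ell-C)/t. \tag{2.3}$$
This is the score (2.9) of Stefanski et al., with their weight written as $1/t$. By construction,
$$|\psi_{BI}|\le b,\quad\text{with equality wherever } t>1. \tag{2.4}$$
The pair $(C,B)$ is required to solve
$$E(\psi_{BI})=0,\qquad E(\psi_{BI}\psi_{BI}^T)=B. \tag{2.5}$$
Write $D$, $IC_{BI}$ and $V_{BI}$ for the quantities (2.2) belonging to $\psi_{BI}$. They exist because $\psi_{BI}$ is bounded and
$$D=E\{\psi_{BI}(\ell-C)^T\}=E(t\,\psi_{BI}\psi_{BI}^T)\ge B>0, \tag{2.6}$$
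where symmetric matrices are ordered by positive semidefiniteness.

**THEOREM 1.** *Suppose that $E\|\ell\|<\infty$ and that (2.5) has a solution $(C,B)$ for the chosen $b>0$. Among all scores $\psi$ such that*
$$\sup_{(y,x)} IC_\psi^TV_{BI}^{-1}IC_\psi\le b^2, \tag{2.7}$$
*the minimum of $\operatorname{tr}(V_\psi V_{BI}^{-1})$ is attained by $\psi_{BI}$, and every minimizer is equivalent to $\psi_{BI}$. Moreover every such score satisfies, with $\Delta=IC_\psi-IC_{BI}$,*
$$\operatorname{tr}(V_\psi V_{BI}^{-1})\ \ge\ p+E(t\,\Delta^TV_{BI}^{-1}\Delta). \tag{2.8}$$

The self standardized sensitivity of a score is $s(\psi)=\sup_{(y,x)}(IC_\psi^TV_\psi^{-1}IC_\psi)^{1/2}$. A score $\psi_{opt}$ with $s(\psi_{opt})\le b$ is *strongly efficient* if $V_{\psi_{opt}}\le V_\psi$ whenever $s(\psi)\le b$. The corollary of Stefanski et al. follows at once.

**COROLLARY 1.1.** *Under the hypotheses of Theorem 1, a strongly efficient score, if there is one, is equivalent to $\psi_{BI}$.*

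*Remarks.* 1. The proof of Theorem 1 consists of a change of notation and the single line (A.2). It needs no matrix square root, no property of projections, no Cauchy–Schwarz or triangle inequality, and no multiplier theorem.

2. The amount discarded in (A.2) is exactly $(t-1)(b^2-IC_\psi^TV_{BI}^{-1}IC_\psi)$. Adding its expectation to the right side of (2.8) turns that inequality into an identity. Thus a competitor loses efficiency in just two ways: by departing from $IC_{BI}$, and by staying inside the bound where $\psi_{BI}$ downweights. In Lagrangian terms, $t-1$ is the multiplier of the pointwise constraint.

3. Solvability of (2.5) is a hypothesis here, as it is in the original theorem.

## 3. APPLICATION TO LOGISTIC REGRESSION

Let $Y$ be binary with $P(Y=1\mid X=x)=F=1/\{1+\exp(-x^T\theta)\}$, so that $\ell=(y-F)x$. Let $\mathcal M$ be the class of scores of the form $(y-F)\omega(x,\theta)$. With $m=\max(F,1-F)$, the bounded leverage score of Stefanski et al. is
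$$\psi_{BL}=\ell/t,\qquad t=\max\{1,\ m\,(x^TQ^{-1}x)^{1/2}/b\},$$
where $Q$ solves
$$Q=E\{F(1-F)XX^T/t^2\}. \tag{3.1}$$
Denote its asymptotic covariance matrix by $V_{BL}$. Their second theorem, whose proof they omit as similar to the first, follows from the same inequality (A.2).

**THEOREM 2.** *Suppose that $E\|\ell\|<\infty$ and that (3.1) has a solution $Q>0$ for the chosen $b>0$. Among all $\psi$ in $\mathcal M$ with $\sup_{(y,x)}IC_\psi^TV_{BL}^{-1}IC_\psi\le b^2$, the minimum of $\operatorname{tr}(V_\psi V_{BL}^{-1})$ is attained by $\psi_{BL}$, and every minimizer is equivalent to $\psi_{BL}$.*

## APPENDIX

### Proofs of the theorems and the corollary

*Proof of Theorem 1.* For a score $\psi$ put $\phi=D\,IC_\psi$. Since $V_{BI}^{-1}=D^TB^{-1}D$, we have $|\phi|^2=IC_\psi^TV_{BI}^{-1}IC_\psi$. So (2.7) says that $|\phi|\le b$, and $\operatorname{tr}(V_\psi V_{BI}^{-1})=E|\phi|^2$. The choice $\psi=\psi_{BI}$ gives $\phi=\psi_{BI}$; it satisfies (2.7) by (2.4), and its trace is $p$.

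Now let $\psi$ satisfy (2.7) and put $\delta=\phi-\psi_{BI}=D\Delta$. By (2.1) and (2.2), $E(\delta)=0$ and $E(\delta\ell^T)=D-D=0$. Hence
$$E\{(\ell-C)^TB^{-1}\delta\}=0. \tag{A.1}$$
At every $(y,x)$, either $t=1$, or $t>1$ and $|\phi|\le b=|\psi_{BI}|$. In both cases
$$|\phi|^2-|\psi_{BI}|^2\ \ge\ t\,(|\phi|^2-|\psi_{BI}|^2)\ =\ t\,|\delta|^2+2(\ell-C)^TB^{-1}\delta, \tag{A.2}$$
where the equality uses $\phi=\psi_{BI}+\delta$ and $t\psi_{BI}=\ell-C$. All terms are integrable, because $\phi$ and $\psi_{BI}$ are bounded and $E\|\ell\|<\infty$. Taking expectations and using (A.1) gives
$$\operatorname{tr}(V_\psi V_{BI}^{-1})-p\ \ge\ E(t\,|\delta|^2),$$
which is (2.8). As $t\ge1$, the right side is positive unless $\delta=0$ almost surely, that is, unless $\psi=D_\psi D^{-1}\psi_{BI}$ almost surely. //

*Proof of Corollary 1.1.* Since $s(\psi_{BI})\le b$, strong efficiency gives $V_{\psi_{opt}}\le V_{BI}$. Therefore $V_{BI}^{-1}\le V_{\psi_{opt}}^{-1}$, so $\psi_{opt}$ satisfies (2.7). Also $\operatorname{tr}(V_{\psi_{opt}}V_{BI}^{-1})\le p$. Thus $\psi_{opt}$ is a minimizer in Theorem 1. //

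*Proof of Theorem 2.* Replace $(\psi_{BI},C,B)$ by $(\psi_{BL},0,Q)$, so that $|v|^2=v^TQ^{-1}v$, and take $t$ from Section 3. The conditional mean and variance of $Y$ are $F$ and $F(1-F)$, so (2.5) holds by (3.1). The largest absolute value of $y-F$ over $y\in\{0,1\}$ is $m$, so $|\psi_{BL}|\le m|x|/t\le b$. Since $t\psi_{BL}=\ell$, (2.6) holds as well.

For a competitor in $\mathcal M$ we have $\phi=(y-F)a(x)$ for some function $a$, and the constraint reads $m|a(x)|\le b$. Where $t>1$ this gives $|a(x)|\le b/m=|x|/t$, so $|\phi|\le|\psi_{BL}|$ for both values of $y$. Hence (A.1) and (A.2) hold as before. The nonnegative term $t|\delta|^2$ is integrable because (A.2) bounds it by integrable terms. Taking expectations completes the proof as in Theorem 1. //

## References

Aitken, A. C. (1935). On least squares and linear combination of observations. *Proc. R. Soc. Edinburgh* 55, 42–8.

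Gillberg, J. & Gustafsson, F. (2026). Minimax-optimal robust identification of continuous-time systems: handling narrow-band disturbances in the frequency domain. arXiv:2609.23835.

Hampel, F. R. (1968). *Contributions to the Theory of Robust Estimation*. Ph.D. thesis, University of California, Berkeley.

Hampel, F. R. (1978). Optimally bounding the gross-error-sensitivity and the influence of position in factor space. *Proc. ASA Statistical Computing Section*, 59–64.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. & Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. New York: Wiley.

Kohl, M., Ruckdeschel, P. & Rieder, H. (2010). Infinitesimally robust estimation in general smoothly parametrized models. *Statist. Meth. Appl.* 19, 333–54. arXiv:0901.3531.

Krasker, W. S. (1980). Estimation in linear regression models with disparate data points. *Econometrica* 48, 1333–46.

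Krasker, W. S. & Welsch, R. E. (1982). Efficient bounded-influence regression estimation. *J. Am. Statist. Assoc.* 77, 595–604.

Künsch, H. R., Stefanski, L. A. & Carroll, R. J. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. *J. Am. Statist. Assoc.* 84, 460–6.

Neyman, J. & Pearson, E. S. (1933). On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc.* A 231, 289–337.

Rieder, H. (1994). *Robust Asymptotic Statistics*. New York: Springer.

Stefanski, L. A., Carroll, R. J. & Ruppert, D. (1985). Optimally bounded score functions for generalized linear models with applications to logistic regression. Technical report AFOSR-TR-85-0866, University of North Carolina. Journal version: *Biometrika* 73 (1986), 413–24.
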